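# Confidence sets centered at arbitrary estimators: a criterion on the error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\xi\in R^n$ is observed with independent errors from a known distribution $F$ having mean zero, finite variance and an almost everywhere positive density. We determine the distributions $F$ for which the realized quadratic loss of *every* estimator can be estimated consistently, on the square-root scale and uniformly over $R^n$. This is possible if and only if the characteristic function of $F$ has no *simple* real zero. The same criterion decides whether every estimator is the center of a uniformly valid confidence ball whose geometrical loss is asymptotically the least possible for that center. An average of two or more observations always meets the criterion. A normal error plus an arbitrarily small uniform error does not. For absolute error loss, the criterion is that there be no real zero at all. Positivity of the density cannot be omitted. If $F$ is unknown but meets these conditions, a growing sample of errors suffices to estimate quadratic loss to any preassigned accuracy.

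*Key words and phrases*: Loss estimation, geometrical loss, inference after selection, Stein identity, spectral synthesis.

## 1. Introduction

Consider a signal $\xi=(\xi_1,\dots,\xi_n)'$ that is recorded as $X=\xi+Z$. The errors $Z_1,\dots,Z_n$ are independent with distribution $F$, and nothing is known about $\xi$. Write $\langle x,y\rangle_n=n^{-1}x'y$ and $\|x\|_n^2=\langle x,x\rangle_n$. An estimator $\hat\xi_n=\hat\xi_n(X)$ has quadratic loss

$$L_n=\|\hat\xi_n-\xi\|_n^2. \tag{1.1}$$

A ball centered at $\hat\xi_n$ covers $\xi$ precisely when its radius is at least $(nL_n)^{1/2}$. To find a good radius, one must therefore estimate $L_n$ from the data that produced $\hat\xi_n$.

Beran (1996) did so for normal errors and for estimators selected by $C_p$ from unions of a fixed number of intervals. His confidence balls have geometrical loss asymptotic to $2L_n^{1/2}$, so that the gain from variable selection passes in full to the confidence set. He allowed $X$ to be a single observation or an average of replicates. We ask for which error distributions this conclusion about geometrical loss holds whatever the estimator. The answer separates single observations from averages.

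Much is known for normal errors. Stein (1981) proposed confidence sets based on unbiased risk estimates. Li (1989) and Beran and Dümbgen (1998) developed them for classes of shrinkage estimators, and Bellec and Zhang (2021) treated weakly differentiable estimators. Robins and van der Vaart (2006) allow any center, but compute it from a separate sample. The randomization methods of Oliveira et al. (2021) and Liu et al. (2024) are unbiased for the risk at an inflated noise level.

For other errors, Averkamp and Houdré (2006) found unbiased risk estimates under infinite divisibility. Raphan and Simoncelli (2011) gave a general Fourier formula, and Fathi et al. (2022) bounded the bias of Stein's estimate. Related questions are studied by Ordentlich et al. (2013) for finite alphabets and by Feldman et al. (2026) for random samples.

Let $\varphi(\omega)=E\exp(i\omega Z_1)$. A *simple zero* is a real $\omega$ with $\varphi(\omega)=0$ and $\varphi'(\omega)\ne0$. Our main result is that, among errors with finite variance and a positive density, simple zeros are the only obstacle to estimating the loss of every estimator. Neither smoothness nor a complexity bound is required of the estimator. The criterion differs from that for deconvolution, where a null set of zeros does not prevent consistency (Devroye (1989)).

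To see where it comes from, seek a finite signed measure $\nu$ such that

$$E[Z_1h(\xi_1+Z_1)]\approx\int Eh(\xi_1+Z_1+k)\,\nu(dk) \tag{1.2}$$

uniformly over $|h|\le1$. Formally, $\nu$ has Fourier transform $-i\varphi'/\varphi$, the multiplier of Raphan and Simoncelli. This is unbounded near a zero of any order. Approximation nevertheless remains possible at multiple zeros. We show this by the cutoff argument of Beurling and Pollard (Pollard (1953)), which refines Wiener's (1932) Tauberian theorem.

Relation (1.2) concerns expectations, and the loss of an arbitrary estimator need not be near its expectation. To reach the realized loss, we contaminate a few coordinates of $X$ and restore them one at a time. Each restoration supplies a nearly unbiased measurement, which we feed to a least-mean-squares recursion. The analysis of that recursion follows Cesa-Bianchi et al. (1996). Stopping it at a random time is akin to the pinning argument of Montanari (2008).

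The results are of first order. We obtain no rate of convergence, and our confidence sets are conservative. The impossibility results concern uniformity over all of $R^n$ and use signals whose amplitude grows with $n$.

Section 2 states the criterion, constructs the loss estimator and treats unknown $F$. Section 3 gives the confidence sets. All proofs are in Section 4.

## 2. Convergence of loss estimators

An estimator is any Borel map $\hat\xi_n:R^n\to R^n$. We say that $R_n\to0$ *uniformly* if $\sup_{\xi\in R^n}P_\xi(|R_n|>\epsilon)\to0$ for every $\epsilon>0$.

Statistics may use independent auxiliary randomization. Replacing a loss estimator by its conditional median given the data removes the randomization and at most doubles each error probability. Until Subsection 2.3, $F$ is known.

### 2.1 *The criterion*

We use two assumptions.

A1. The errors are independent with common distribution $F$, mean zero and variance $\sigma^2\in(0,\infty)$.

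A2. $F$ has a Lebesgue density $f$ that is positive almost everywhere.

**Theorem 2.1.** *Under* A1 *and* A2, *the following are equivalent.*

(a) *$\varphi$ has no simple zero.*

(b) *For every sequence of estimators, there are statistics $\hat L_n\ge0$ such that $\hat L_n^{1/2}-L_n^{1/2}\to0$ uniformly.*

(c) *For every sequence of Borel maps $u_n$ from $R^n$ to its Euclidean unit sphere, there are statistics $\hat c_n$ such that $n^{-1/2}[\hat c_n-u_n(X)'\xi]\to0$ uniformly.*

*Under* A1 *alone, each of* (b) *and* (c) *implies* (a). *Both hold under* A1 *if $F$ is infinitely divisible.*

Statement (c) concerns a contrast chosen from the data by a known rule. Scheffé's method covers it by an interval of length of order $n^{1/2}$. Under (c), length $o(n^{1/2})$ suffices for every rule.

*Examples.* The normal, Laplace and logistic distributions satisfy (a), as does Student's distribution with finite variance. Centered exponential, gamma and Poisson errors are covered by infinite divisibility.

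The sum of a normal error and an independent uniform error on $[-b,b]$ has a simple zero at $\pi/b$. Thus (b) fails for every $b>0$. A centered mixture of two distinct normal distributions with equal variances satisfies (b) if and only if the two weights are unequal.

An average of $k\ge2$ independent errors satisfying A1 and A2 has characteristic function $\varphi(\omega/k)^k$. It therefore satisfies (b), whatever the shape of $F$.

The tolerance for multiple zeros depends on the loss function. For a real function $\ell$, let $L_n^\ell=n^{-1}\sum_i\ell(\hat\xi_{n,i}-\xi_i)$.

**Theorem 2.2.** *Assume* A1 *and* A2. *Let $\ell$ be convex, Lipschitz and not affine. Then $\varphi$ has no real zero if and only if, for every sequence of estimators, there are statistics $\hat L_n^\ell$ such that $\hat L_n^\ell-L_n^\ell\to0$ uniformly.*

This covers absolute error, Huber's loss and the quantile losses. For these, averaging does not remove the obstacle.

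Distributions that violate A2 can fail for a different reason, and we do not classify them.

**Proposition 2.1.** *Let $F$ be the uniform distribution on $[0,1]\cup[2,\pi]$, shifted to have mean zero. Then $\varphi$ has no real zero, but* (b) *fails.*

### 2.2 *Estimating $L_n$*

Put $h(x)=\hat\xi_n(x)-x$ and $v(x)=h(x)/\|h(x)\|_n$, with $v(x)=0$ if $h(x)=0$. Then

$$L_n=\|h(X)\|_n^2+2\|h(X)\|_n\langle v(X),Z\rangle_n+\|Z\|_n^2. \tag{2.1}$$

Only the inner product is difficult. More generally, we estimate

$$T_n=\langle v(X),\psi(Z)\rangle_n,$$

where $v$ is any Borel map with $\|v(x)\|_n\le1$, and the real Borel function $\psi$ acts on each coordinate.

A *tuning* $p=(\nu,M,N)$ consists of a nonzero finite signed measure $\nu$ on $R$ and positive integers $M$ and $N$. Write $\|\cdot\|_1$ for the total variation norm. Set

$$V=\|\nu\|_1,\qquad \kappa=|\nu|/V,\qquad t=d\nu/d\kappa,$$

choosing $t$ so that $|t|=V$. Let $\bar v$ be $v$ with its coordinates clipped to $[-M,M]$, and let $e_i$ be the $i$-th coordinate vector. For $n\ge N$, proceed as follows.

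1. Draw $J$ uniformly from $\{0,\dots,N-1\}$. Draw $I_1,\dots,I_J$ without replacement from $\{1,\dots,n\}$. Independently, draw a sample $K_1,\dots,K_J$ from $\kappa$.

2. For $1\le j\le J+1$, put $x_j=X+\sum_{l=j}^JK_le_{I_l}$ and $v_j=\bar v(x_j)$. Thus $x_{J+1}=X$.

3. Starting from $g_1=0$, compute
$$g_{j+1}=g_j+N^{-1/2}\,[\,t(K_j)v_{j,I_j}-\langle v_j,g_j\rangle_n\,]\,v_j,\qquad 1\le j\le J. \tag{2.2}$$

4. Return $\hat T_n=\langle v_{J+1},g_{J+1}\rangle_n$.

The procedure evaluates $v$ at most $N$ times, however large $n$ is. Its accuracy is governed by

$$\begin{aligned}\delta(p,F)={}&M^{-1/2}+\Big(\int_{\psi^2>M}\psi^2dF\Big)^{1/2}\\&+\Big[M^2\|\nu*F-\psi F\|_1^2+N^{-1/2}\Big(\int\psi^2dF+M^2V^2\Big)\Big]^{1/2},\end{aligned} \tag{2.3}$$

where $\psi F$ is the measure with density $\psi$ relative to $F$.

**Theorem 2.3.** *Assume* A1, $\int\psi^2dF<\infty$ *and $|\nu|*F\ll F$. For every $a>0$,*

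$$\limsup_{n\to\infty}\ \sup_{\xi,\,v}P_\xi(|\hat T_n-T_n|>a)\le\delta(p,F)/a. \tag{2.4}$$

For quadratic loss we take $\psi(z)=z$ and define

$$\hat L_n=\big[\|h(X)\|_n^2+2\|h(X)\|_n\hat T_n+\sigma^2\big]_+. \tag{2.5}$$

With a tuning that changes slowly with $n$, this is the statistic in Theorem 2.1(b).

### 2.3 *Estimating $F$*

Knowledge of $F$ can be replaced by the following assumption.

B. Besides $X$, we observe independent variables $W_1,\dots,W_m$ with distribution $F$, where $m=m_n\to\infty$. They need not be independent of $Z$.

The estimator $\hat\xi_n$ remains a function of $X$ alone.

**Theorem 2.4.** *Assume* B *and fix $\epsilon\in(0,1)$. There is a construction of $\hat L_n$, making no reference to $F$, such that*

$$\limsup_{n\to\infty}\ \sup_{\xi,\,\hat\xi_n}P_\xi(|\hat L_n^{1/2}-L_n^{1/2}|>\epsilon)\le\epsilon \tag{2.6}$$

*for every $F$ satisfying* A1, A2 *and* (a).

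For instance, suppose the signal is measured twice, with independent errors from an unknown symmetric distribution satisfying A1 and A2. Let $X$ be the average of the two measurements and $W$ half their difference. Then B and (a) hold automatically. Hence (2.6) applies to every estimator computed from the average.

## 3. Confidence sets for $\xi$

Let $C_n$ be the closed Euclidean ball with center $\hat\xi_n$ and radius $\hat d_n$. Its geometrical loss, in the sense of Beran (1996), is

$$GL_n=\sup_{s\in C_n}\|s-\xi\|_n=L_n^{1/2}+n^{-1/2}\hat d_n. \tag{3.1}$$

Whenever $C_n$ covers $\xi$, we have $GL_n\ge2L_n^{1/2}$. We require coverage in the form

$$\liminf_{n\to\infty}\ \inf_{\xi\in R^n}P_\xi(C_n\ni\xi)\ge\alpha. \tag{3.2}$$

**Theorem 3.1.** *Assume* A1 *and* A2, *with $F$ known, and let $0<\alpha<1$.*

(i) *If $\varphi$ has no simple zero, every sequence of estimators admits radii such that* (3.2) *holds and $GL_n-2L_n^{1/2}\to0$ uniformly.*

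(ii) *If $\omega$ is a simple zero, write $E[Z_1\exp(i\omega Z_1)]=c\exp(i\vartheta)$ with $c>0$, and let*

$$\hat\xi_{n,i}=X_i+c\cos(\omega X_i-\vartheta). \tag{3.3}$$

*All balls centered at this estimator that satisfy* (3.2) *also satisfy*

$$\liminf_{n\to\infty}\ \sup_\xi P_\xi(GL_n-2L_n^{1/2}>\Delta)\ge\alpha$$

*for every $\Delta<(\sigma^2+3c^2/2)^{1/2}-(\sigma^2-c^2/2)^{1/2}$.*

The estimator (3.3) is smooth and acts on each coordinate separately. The proof shows that the data cannot reliably tell whether it has done better or worse than $X$.

In the setting of Theorem 2.4, take $\hat d_n=n^{1/2}(\hat L_n^{1/2}+\epsilon)$. By (2.6), with asymptotic probability at least $1-\epsilon$ uniformly in $\xi$, this ball covers $\xi$ and has $GL_n\le2L_n^{1/2}+2\epsilon$.

## 4. Proofs

We begin with two lemmas. The first makes (1.2) precise, and the second supplies the counterexamples.

**Lemma 4.1.** *Suppose that $F$ satisfies* A1 *and has a density $f$, and that $\int\psi^2dF<\infty$. Suppose that $\chi(\omega)=E[\psi(Z_1)\exp(i\omega Z_1)]$ vanishes at every real zero of $\varphi$. Then*

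$$\inf\{\|\nu*f-\psi f\|_1:\ \nu\in L^1(R)\text{ real}\}=0.$$

*Proof.* Any compactly supported Lipschitz function $q$ is the Fourier transform of an integrable function $\check q$, and

$$\|\check q\|_1\le\rho^{1/2}\|q\|_2+\rho^{-1/2}\|q'\|_2\qquad(\rho>0). \tag{4.1}$$

To see this, split $\int|\check q(y)|dy$ at $|y|=\rho$. Then apply the Cauchy–Schwarz inequality and Plancherel's theorem to $\check q(y)$ and $y\check q(y)$.

Both $\varphi$ and $\chi$ are bounded and Lipschitz, because $E|Z_1|$ and $E|Z_1\psi(Z_1)|$ are finite. The Fejér mean $G_S$ of $\psi f$ has transform

$$q(\omega)=(1-|\omega|/S)_+\chi(\omega)$$

and converges to $\psi f$ in $L^1$ as $S\to\infty$. It suffices to approximate $G_S$ for fixed $S$.

Let $d(\omega)$ be the distance from $\omega$ to the zero set of $\varphi$. Put

$$c_\eta=\min\{1,(d/\eta-1)_+\},$$

with $c_\eta=1$ if there are no zeros. The function $qc_\eta$ vanishes outside the compact set $\{|\omega|\le S,\ d\ge\eta\}$. On that set, $|\varphi|\ge b$ for some $b>0$. Hence

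$$qc_\eta\bar\varphi/\max(|\varphi|^2,b^2)$$

is Lipschitz and compactly supported. It is also Hermitian, so it is the transform of a real $\nu\in L^1$.

The transform of $G_S-\nu*f$ is $q(1-c_\eta)$. This vanishes unless $|\omega|\le S$ and $d\le2\eta$. If $C$ is the Lipschitz constant of $q$, the hypothesis gives $|q|\le Cd$. Thus $q(1-c_\eta)$ is bounded by $2C\eta$, and its derivative is bounded almost everywhere by $3C$. Taking $\rho=1/\eta$ in (4.1) yields

$$\|G_S-\nu*f\|_1\le5C(2S\eta)^{1/2}.$$

Let $\eta\to0$. ∎

**Lemma 4.2.** *Assume* A1 *and $\varphi(\omega)=0$. There are two sequences of priors on $\xi$, giving joint laws $P_+$ and $P_-$, under which the laws of $X$ merge in total variation. Moreover, let the Borel function $G(x,z)$ have period $2\pi/|\omega|$ in $x$ and satisfy $|G(x,z)|\le C(1+z^2)$. Then, in $P_\pm$-probability,*

$$n^{-1}\sum_iG(X_i,Z_i)\to E\operatorname*{ave}_x\big\{G(x,Z_1)[1\pm\cos\omega(x-Z_1)]\big\}, \tag{4.2}$$

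*where* ave *is the mean over one period.*

*Proof.* Let $w$ be the uniform density on $[0,H]$, where $H=2\pi n^2/|\omega|$. Give the $\xi_i$ independent priors with density $w(s)(1\pm\cos\omega s)$.

Since $E\cos\omega(x-Z_1)=0$, the two marginal densities of $X_1$ differ by

$$2E\{[w(x-Z_1)-w(x)]\cos\omega(x-Z_1)\}.$$

This has $L^1$ norm at most $4E|Z_1|/H$. The two laws of $X$ therefore differ in norm by at most $4nE|Z_1|/H$, which tends to zero.

The law of $\omega\xi_i$ modulo $2\pi$ does not depend on $n$. The law of large numbers and the substitution $x=s+Z_1$ now give (4.2). ∎

**Proof of Theorem 2.3.** Put $Y=x_1-\xi$, the vector of contaminated errors. Then

$$x_j=\xi+Y-\sum_{l<j}K_le_{I_l}. \tag{4.3}$$

Define $\varepsilon_j=\langle v_j,\psi(Y)-g_j\rangle_n$. Write $\delta(p,F)=\tau+s$, where $\tau$ is the sum of the first two terms in (2.3).

*Step 1: reduction to $\varepsilon_{J+1}$.* For real $w$ and $z$,

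$$(|w|-M)_+|z|\le M^{-1/2}w^2+|wz|\,1\{z^2>M\}.$$

By the Cauchy–Schwarz inequality and the law of large numbers,

$$|\langle v(X)-\bar v(X),\psi(Z)\rangle_n|\le\tau+o_p(1).$$

Also,

$$|\langle\bar v(X),\psi(Y)-\psi(Z)\rangle_n|\le Mn^{-1}\sum_{l\le J}|\psi(Z_{I_l}+K_l)-\psi(Z_{I_l})|,$$

and the law of the last sum does not depend on $n$. Consequently

$$|\hat T_n-T_n|\le\tau+|\varepsilon_{J+1}|+o_p(1), \tag{4.4}$$

with a remainder that involves neither $\xi$ nor $v$.

*Step 2: reversing the contamination.* Let $r$ be a finite version of $d(\kappa*F)/dF$. For $K\sim\kappa$ independent of $Z_1$, let $Q(y,dk)$ be the conditional law of $K$ given $Z_1+K=y$. The function

$$\tilde\psi(y)=r(y)\int t(k)Q(y,dk)$$

is the density of $\nu*F$ relative to $F$. Indeed, for every Borel set $B$,

$$\int_B\tilde\psi\,dF=E[t(K)1\{Z_1+K\in B\}]=(\nu*F)(B).$$

Given $J=j$, the law of $(Y,I_1,K_1,\dots,I_j,K_j)$ is

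$$\frac{1\{i_1,\dots,i_j\text{ distinct}\}}{n(n-1)\cdots(n-j+1)}\ F^n(dy)\prod_{l\le j}r(y_{i_l})Q(y_{i_l},dk_l). \tag{4.5}$$

We compare this with a law $P^*$ under which $Y\sim F^n$. Let $R=\sum_ir(Y_i)$. Given $Y$, the pairs $(I_l,K_l)$, $1\le l\le N$, are independent under $P^*$ with common law

$$R^{-1}r(Y_i)Q(Y_i,dk).$$

If $R=0$, use any fixed law instead. Under $P^*$, the variable $J$ is uniform and independent of everything else.

By (4.5), the true law of $(J,Y,I_1,K_1,\dots,I_J,K_J)$ has density

$$\lambda_n=1\{I_1,\dots,I_J\text{ distinct}\}\prod_{l=0}^{J-1}\frac{R}{n-l}$$

relative to its law under $P^*$.

Under the true law the indices are distinct. Also $R/n\to1$ in probability, because $\int r\,dF=1$ and fewer than $N$ terms of $R$ are contaminated, each having a fixed law. Thus $\lambda_n\to1$ in probability. The largest difference between the two laws on any event is $E(1-\lambda_n^{-1})_+$, which tends to zero.

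By (2.2) and (4.3), $\varepsilon_{J+1}$ is a function of these variables for fixed $\xi$ and $v$. We may therefore compute its distribution under $P^*$, with an error that vanishes uniformly in $\xi$ and $v$.

*Step 3: the recursion under $P^*$.* Use (2.2) and (4.3) to run the recursion for all $N$ steps, regardless of $J$. Condition on $Y$, with $R>0$, and on the first $j-1$ pairs. This fixes $v_j$ and $g_j$.

The variable $t(K_j)v_{j,I_j}$ is bounded by $MV$. Its conditional mean is

$$R^{-1}\sum_iv_{j,i}\tilde\psi(Y_i)=\langle v_j,\psi(Y)\rangle_n+b_j,$$

where

$$|b_j|\le MB_n,\qquad B_n=n^{-1}\sum_i|nR^{-1}\tilde\psi(Y_i)-\psi(Y_i)|.$$

Let $\gamma=N^{-1/2}\le1$ and $D_j=\|\psi(Y)-g_j\|_n^2$. Since $\|v_j\|_n\le1$, the conditional mean of $D_{j+1}-D_j$ is at most

$$-2\gamma\varepsilon_j(\varepsilon_j+b_j)+\gamma^2(\varepsilon_j+b_j)^2+\gamma^2M^2V^2\ \le\ -\gamma\varepsilon_j^2+\gamma b_j^2+\gamma^2M^2V^2.$$

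Sum over $1\le j\le N$ and use $D_{N+1}\ge0$. Because $J+1$ is independent of the recursion and uniform on this range,

$$E^*(\varepsilon_{J+1}^2\mid Y)\le M^2B_n^2+N^{-1/2}\big(\|\psi(Y)\|_n^2+M^2V^2\big). \tag{4.6}$$

The right side involves neither $\xi$ nor $v$. By the law of large numbers, $P^*(R>0)\to1$ and $B_n\to\|\nu*F-\psi F\|_1$ in probability. Hence the right side of (4.6) tends to $s^2$ in probability.

Markov's inequality given $Y$, followed by bounded convergence, shows that

$$\limsup_n\ \sup_{\xi,v}P^*(\tau+|\varepsilon_{J+1}|>a')\le(\tau+s)/a'$$

for every $a'>0$. Combine this with Step 2 and (4.4), and let $a'\uparrow a$. ∎

**Proof of Theorem 2.1.** Call $\psi\in L^2(F)$ *approximable* if $\|\nu*F-\psi F\|_1$ can be made arbitrarily small subject to $|\nu|*F\ll F$. For such a $\psi$, choosing first $M$, then $\nu$, and then $N$ makes (2.3) arbitrarily small.

Take tunings $p_k$ with $\delta(p_k,F)<k^{-2}$. By Theorem 2.3, for each $k$ and all large $n$,

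$$\sup_{\xi,v}P_\xi(|\hat T_n-T_n|>1/k)\le1/k.$$

Letting $k$ grow slowly enough with $n$, we obtain

$$\hat T_n-T_n\to0\quad\text{uniformly, for every sequence of maps }v. \tag{4.7}$$

*Sufficiency.* For $\psi(z)=z$ we have $\chi=-i\varphi'$, so (a) is the hypothesis of Lemma 4.1. Under A2, $F$ is equivalent to Lebesgue measure, and hence $|\nu|*F\ll F$ for every $\nu$. Thus $\psi$ is approximable and (4.7) holds.

For (c), take $v=n^{1/2}u_n$ and $\hat c_n=u_n(X)'X-n^{1/2}\hat T_n$.

For (b), suppose that $|\hat T_n-T_n|\le a$. From (2.1), (2.5) and $\|h(X)\|_n\le L_n^{1/2}+\|Z\|_n$,

$$|\hat L_n-L_n|\le2aL_n^{1/2}+b,\qquad b=2a\|Z\|_n+\big|\|Z\|_n^2-\sigma^2\big|.$$

For $x,y\ge0$, the inequality $|x-y|>2a+b^{1/2}$ implies

$$|x^2-y^2|>(2a+b^{1/2})(x+y)\ge2ay+b.$$

Therefore

$$|\hat L_n^{1/2}-L_n^{1/2}|\le2a+b^{1/2}=2a+(2a\sigma)^{1/2}+o_p(1). \tag{4.8}$$

Together with (4.7), this proves (b).

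*Infinitely divisible errors.* If $F$ has a normal component, then A2 and (a) hold. Otherwise,

$$\log\varphi(\omega)=\int(e^{i\omega k}-1-i\omega k)\Lambda(dk),\qquad \int k^2\Lambda(dk)<\infty.$$

Let $\Lambda_\eta$ be the restriction of $\Lambda$ to $|k|>\eta$. Write $Z_1=S+S'$, where the summands are independent and centered and $S$ has Lévy measure $\Lambda_\eta$. Let $\nu$ be $k\Lambda_\eta(dk)$ minus an atom at zero of mass $\int k\Lambda_\eta(dk)$.

Differentiating the characteristic function of $S$ gives

$$E[Se^{i\omega Z_1}]=\varphi(\omega)\int k(e^{i\omega k}-1)\Lambda_\eta(dk).$$

Thus $(\nu*F)(B)=E[S\,1\{Z_1\in B\}]$. It follows that $\|\nu*F-\psi F\|_1\le E|S'|$, which tends to zero with $\eta$.

Finally, $F$ is proportional to $F_0*\sum_{j\ge0}\Lambda_\eta^{*j}/j!$ for some distribution $F_0$. Hence $\Lambda_\eta*F\ll F$, and so $|\nu|*F\ll F$. Therefore $\psi(z)=z$ is approximable, and (b) and (c) follow as before.

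*Necessity.* Let $\omega$ be a simple zero, with $c$ and $\vartheta$ as in (3.3). Put $U_i=\cos(\omega X_i-\vartheta)$. We have

$$\operatorname*{ave}_x\,\cos(\omega x-\vartheta)\cos\omega(x-z)=\tfrac12\cos(\omega z-\vartheta).$$

Lemma 4.2 therefore gives $\langle U,Z\rangle_n\to\pm c/2$ and $\|U\|_n^2\to1/2$ under $P_\pm$. The loss of (3.3) satisfies

$$L_n\to\rho_\pm=\sigma^2+c^2/2\pm c^2\quad\text{in }P_\pm\text{-probability}. \tag{4.9}$$

If (b) held, $\hat L_n$ would have different limits under $P_+$ and $P_-$. This is impossible, because the laws of $X$ merge.

For (c), let $u_n$ be the unit vector in the direction of $U$, defined arbitrarily if $U=0$. The statistic $n^{-1/2}[u_n(X)'X-\hat c_n]$ would converge to $\pm c/2^{1/2}$, giving the same contradiction. ∎

**Proof of Theorem 2.2.** Suppose first that $\varphi$ has no real zero. By Lemma 4.1 and A2, every $\psi\in L^2(F)$ is approximable, so (4.7) applies to it.

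The functions $\psi_b(z)=\ell(b+z)-\ell(b)$ vanish at zero and share a Lipschitz constant. Given $\eta>0$, the Arzelà–Ascoli theorem provides $b_1,\dots,b_r$ such that every real $b$ has an index $k$ with

$$|\psi_b(z)-\psi_{b_k}(z)|\le\eta(1+z^2)\quad\text{for all }z.$$

Let $k(b)$ be the least such index. It is a Borel function of $b$.

With $h(x)=\hat\xi_n(x)-x$, put $v_i^{(k)}(x)=1\{k(h_i(x))=k\}$. Then $L_n^\ell$ differs by at most $\eta(1+\|Z\|_n^2)$ from

$$n^{-1}\sum_i\ell(h_i(X))+\sum_{k=1}^r\langle v^{(k)}(X),\psi_{b_k}(Z)\rangle_n.$$

The first sum is observed, and (4.7) estimates each term of the second. Letting $\eta\to0$ slowly enough proves sufficiency.

Conversely, suppose that $\varphi$ has a real zero, and let $\omega$ be its smallest positive zero. Define

$$\Gamma(b)=E[\ell(b+Z_1)e^{i\omega Z_1}].$$

The distributional derivative $\mu=\ell''$ is a finite nonzero positive measure. Hence $\Gamma''$ is a finite complex measure, with Fourier transform

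$$s\mapsto\varphi(\omega-s)\int e^{isy}\mu(dy).$$

This is nonzero for small $s>0$, so $\Gamma$ is not constant. Choose $b$ such that $\Gamma(b)-\Gamma(0)=ce^{i\vartheta}$ with $c>0$, and consider

$$\hat\xi_{n,i}=X_i+b\,1\{\cos(\omega X_i-\vartheta)>0\}.$$

Since

$$\operatorname*{ave}_x\,1\{\cos(\omega x-\vartheta)>0\}\cos\omega(x-z)=\pi^{-1}\cos(\omega z-\vartheta),$$

Lemma 4.2 shows that the limits of $L_n^\ell$ under $P_+$ and $P_-$ differ by $2c/\pi$. No statistic can converge to both. ∎

**Proof of Proposition 2.1.** A real zero would be a number $\omega\ne0$ satisfying

$$e^{i\omega}+e^{i\pi\omega}=1+e^{2i\omega}.$$

Two pairs of unit complex numbers with the same nonzero sum coincide up to order. That case forces $e^{i\omega}=e^{i\pi\omega}=1$. If the sums vanish, then $e^{2i\omega}=e^{i(\pi-1)\omega}=-1$. Either case would make $\pi$ rational.

For the failure of (b) we use random coding (Shannon (1948)). Let $A$ be the support of $F$, and let $H=n^2|A|$, where $|A|$ is its Lebesgue measure. Draw a list of $r=n^{2n}$ independent uniform points in $[0,H]^n$, and choose $\xi$ uniformly from the list. Call a listed point $\theta$ *compatible* if $X-\theta\in A^n$.

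With probability $1-O(1/n)$, every coordinate of $\xi$ lies in $[\pi,H-\pi]$. Then $X-A^n$ is contained in the cube, and each other listed point is independently compatible with probability $1/r$. For such a compatible point $\theta$, the vector $X-\theta$ has law $F^n$ and is independent of $Z$. Hence $\|\theta-\xi\|_n^2\to2\sigma^2$ in probability.

Let $B$ be the event that exactly two listed points are compatible and that their $\|\cdot\|_n$-distance exceeds $\sigma$. We have shown that $P(B)\to e^{-1}$. For each large $n$, fix a list for which $B$ has conditional probability at least $1/3$.

Let $\hat\xi_n$ be the first compatible point on this list, or $X$ if there is none. Given $X$, the signal is uniform on the compatible points. On $B$, therefore, $L_n^{1/2}$ is equally likely to be zero or to exceed $\sigma$. Any estimate of it errs by at least $\sigma/2$ with probability at least $1/6$, for some signal on the list. ∎

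**Proof of Theorem 2.4.** Let $\hat F$ have density $\hat f$, the kernel estimate from $W_1,\dots,W_m$ with uniform kernel and bandwidth $m^{-1/2}$. Kernel estimates are $L^1$-consistent for every density when the bandwidth tends to zero and its product with $m$ tends to infinity (Devroye (1983)).

The second moment $\hat\sigma^2$ of $\hat F$ converges to $\sigma^2$ by the law of large numbers. By truncation and $L^1$-consistency, $\int z^2(f-\hat f)_+dz\to0$. Hence

$$\int(1+z^2)|\hat f-f|\,dz\to0\quad\text{in probability}.$$

With $\psi(z)=z$, it follows that $\delta(p,\hat F)\to\delta(p,F)$ in probability for each fixed tuning $p$.

List as $p_1,p_2,\dots$ all tunings whose $\nu$ lies in a fixed countable dense subset of $L^1\setminus\{0\}$. Define

$$q_k=16\epsilon^{-3}(1+\sigma)\,\delta(p_k,F),$$

and define $\hat q_k$ likewise from $\hat F$ and $\hat\sigma$. Lemma 4.1 gives $\inf_kq_k=0$.

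Draw an independent uniform variable $U$ on $(0,1)$. Let $\hat k$ be the least $k\le n$ such that $\hat q_k<U$ and $p_k$ has $N\le n$. Compute (2.5) with tuning $p_{\hat k}$ and with $\hat\sigma$ in place of $\sigma$. If there is no such $k$, put $\hat L_n=0$. The auxiliary variables for every tuning may be drawn in advance, independently of the data.

Let $k_0$ be the least $k$ with $q_k<U$. Almost surely $U$ differs from every $q_k$, and then $P(\hat k=k_0\mid U)\to1$. This convergence does not involve $\xi$ or the estimator.

Given $U$, apply Theorem 2.3 to the fixed tuning $p_{k_0}$, with $a=\epsilon^2/[16(1+\sigma)]$. We have

$$\delta(p_{k_0},F)/a<\epsilon,\qquad 2a+(2a\sigma)^{1/2}<\epsilon/2.$$

The bound (4.8) remains valid when $\hat\sigma$ is used in (2.5). Thus (2.6) holds conditionally on $U$. The reverse Fatou lemma removes the conditioning. ∎

**Proof of Theorem 3.1.** For (i), Theorem 2.1 provides $\hat L_n$ and constants $\epsilon_n\to0$ such that

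$$\sup_\xi P_\xi(|\hat L_n^{1/2}-L_n^{1/2}|>\epsilon_n)\to0.$$

Take $\hat d_n=n^{1/2}(\hat L_n^{1/2}+\epsilon_n)$. Outside the exceptional event, $C_n$ covers $\xi$ and $0\le GL_n-2L_n^{1/2}\le2\epsilon_n$.

For (ii), relations (3.2) and (4.9) imply that, for every $\eta>0$,

$$\liminf_nP_+(n^{-1/2}\hat d_n>\rho_+^{1/2}-\eta)\ge\alpha.$$

By Lemma 4.2, the same is true under $P_-$. Under that law,

$$GL_n-2L_n^{1/2}=n^{-1/2}\hat d_n-\rho_-^{1/2}+o_p(1).$$

Choose $\eta<\rho_+^{1/2}-\rho_-^{1/2}-\Delta$, and bound the prior average by the supremum over $\xi$. ∎
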